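\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\MI}{\mathcal{M}^{\mathrm{I}}}
\newcommand{\MII}{\mathcal{M}^{\mathrm{II}}}

\title{A First-Moment Proof of the Minimax Lower Bound\\
for Realizable Transductive Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transductive learner sees the labels of $m$ items drawn without replacement
from a finite population, and must label the other $u$ items. \citet{TL16}
showed that, for $m\le u$ and a class of VC dimension $d$, error below
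$\epsilon$ with confidence $1-\delta$ requires
$m=\Omega\bigl((d+\log(1/\delta))/\epsilon\bigr)$, even in the realizable case.
Their proof counts permutations and bounds binomial and hypergeometric tails in
four separate cases. We give a self-contained proof of less than a page, which
bounds one expectation and evaluates the bound at two choices of parameters. It
yields better constants under weaker hypotheses. The same method recovers their
lower bounds on the expected risk and for iid data.
\end{abstract}

\section{Introduction}

In \emph{transductive learning} \citep{Vap98}, the points to be classified are
known in advance. The learner receives them together with a labeled training
set, and is judged on these points alone. One might hope that this knowledge
reduces the number of labels needed. \citet{TL16} showed that in the worst case
it saves at most a constant factor, provided that the test set is at least as
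large as the training set.

Their main theorem concerns a fixed population, split at random into a training
set and a test set. The hard populations consist of blocks of identical items,
and the learner can only guess the label of a block that the training set
misses. Sampling without replacement makes the blocks dependent, and most of the
original proof is spent on the distribution of the number of missed blocks.

We show that this distribution is not needed. It is enough to know the
probability of missing \emph{one} block, and to use linearity of expectation.
The resulting inequality gives the $\log(1/\delta)/\epsilon$ term when applied
to a single block, and the $d/\epsilon$ term when applied to $d-1$ blocks. This
proof contains no binomial coefficient and no variance, and it treats all values
of $d$ alike.

Section~\ref{sec:definition} fixes notation and credits earlier work.
Section~\ref{sec:main} states the lower bounds and proves the main one,
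Theorem~\ref{thm:hp-I}, in full. Section~\ref{sec:consequences} compares the
bounds with the originals and discusses their sharpness, and
Section~\ref{sec:conclusion} concludes. The companion results for iid data are
proved in Appendix~\ref{app:II}. Table~\ref{table:results} lists the old and new
statements side by side.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{@{}lllll@{}}
\toprule
& \multicolumn{2}{c}{\citet{TL16}} & \multicolumn{2}{c}{This paper}\\
\cmidrule(lr){2-3}\cmidrule(l){4-5}
Theorem & Hypotheses & Bound & Hypotheses & Bound\\
\midrule
\ref{thm:hp-I}(1)
 & $m\ge 8(d-1)$, $\epsilon\le\frac1{32}$
 & $c_d\,e^{-32m\epsilon}$
 & $\epsilon\le\frac12$ & $\frac14e^{-2m\epsilon}$\\
\ref{thm:hp-I}(2)
 & $\max\{9,2(d-1)\}\le m\le\frac{d}{24\epsilon}$ & $\frac1{16}$
 & $\frac{d-1}2\le m\le\frac{d}{24\epsilon}$ & $\frac17$\\
\ref{thm:exp-I}
 & $m\ge\max\{9,d-1\}$ & $\frac{d-1}{16m}$
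 & $m\ge\frac{d-1}2$ & $\frac{d-1}{12m}$\\
\midrule
\ref{thm:hp-II}(1)
 & $\max\{10,\frac{d-1}2\}\le m\le\frac{d-1}{21\epsilon}$ & $\frac1{80}$
 & $\frac{d-1}2\le m\le\frac{d-1}{20\epsilon}$ & $\frac1{48}$\\
\ref{thm:hp-II}(2)
 & $m\ge d-1$, $\epsilon\le\frac1{32}$ & $\frac1{18}e^{-32m\epsilon}$
 & $\epsilon\le\frac14$ & $\frac1{12}e^{-4m\epsilon}$\\
\ref{thm:exp-II}
 & $m\ge d-1$ & $\frac{d-1}{2em}(1-\frac1m)$ & same & same\\
\bottomrule
\end{tabular}
\caption{Minimax lower bounds for $d\ge2$ and $m\le u$. Theorem numbers agree in
the two papers. Here $c_d=1/4$ for $d<7$, and $c_d=1/150$ otherwise.}
\label{table:results}
\end{table}

\section{Problem definition and assumptions}\label{sec:definition}

We keep the notation of \citet{TL16}. Let $\Hyp$ be a class of functions from
$\X$ to $\{0,1\}$. The data are a \emph{training set} $\Z_m$ and a \emph{test
set} $\Z_u$, which are lists of $m$ and $u$ items of $\X\times\{0,1\}$, with
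repetitions allowed. Put $N:=m+u$. A learner receives $\Z_m$ and the list $\X_u$
of test inputs, and returns a classifier $h_m=h_m(\Z_m,\X_u)$. Its error is
\[
\err(h_m,\Z_u):=\frac1u\sum_{(x,y)\in\Z_u}\mathbf{1}\{h_m(x)\ne y\}.
\]
The data arise in one of two ways \citep{Vap98}.
\begin{itemize}
\item In Setting I (TLSI), a \emph{population} $\Z_N$ of $N$ items is fixed. The
training set is drawn from it uniformly without replacement, and the items left
over form the test set.
\item In Setting II (TLSII), all $N$ items are drawn iid from a distribution $P$
on $\X\times\{0,1\}$.
\end{itemize}

\paragraph{Assumptions}
Throughout, $\epsilon>0$, $1\le m\le u$, and $\Hyp$ shatters $d\ge2$ points
$x_0,\dots,x_{d-1}$. In particular, $d$ may be the VC dimension of $\Hyp$.
Populations and distributions are \emph{realizable}: some member of $\Hyp$
labels all items correctly (almost surely, in TLSII). The error of a learner
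therefore equals its excess error over the best member of $\Hyp$. Learners may
be randomized and may return classifiers outside $\Hyp$, which only strengthens
a lower bound.

\subsection{Prior art}

The closest work is \citet{TL16}, whose Appendix~B.1 contains the only earlier
proof of the main theorem that we know. We take from it the block populations,
the random labels, and the restriction to blocks missed by the training set.
That paper also uses a first-moment calculation for the expected risk, but turns
to tail estimates for the probability of error.

The other ingredients come from inductive learning. \citet{BEHW89} obtain the
confidence term from one rare point, and \citet{EHKV89} obtain the dimension
term from $d-1$ rare points and one frequent point; see also
\citet[Chapter~14]{DGL96}. We pair labelings that differ at one unseen point,
and pass from mean $1/4$ to a fraction $1/8$ with probability $1/7$, exactly as
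in the no-free-lunch theorem of \citet[Theorem~5.1]{SB14}. Our contribution is
inequality~\eqref{eq:key}, together with two block sizes for which these
elementary devices give the whole finite-population theorem.

Later work has improved the upper bounds for TLSI. \citet{Y26} proves the rate
$O(d\log(em/d)/m)$ for empirical risk minimization, and
\citet[Theorem~D.1]{Y23} gives a randomized learner with expected error
$O(d/m)$. Both quote the lower bound of \citet{TL16}. The word ``transductive''
is also used for the leave-one-out model $u=1$ \citep[see][]{DKY24}, which is a
different regime from ours.

\section{Main results}\label{sec:main}

In TLSI, the \emph{minimax probability of error} and the \emph{minimax expected
risk} are
\[
\MI_{\epsilon,N,m}(\Hyp):=\inf_{h_m}\sup_{\Z_N}
\Prob\{\err(h_m,\Z_u)\ge\epsilon\},
\qquad
\MI_{N,m}(\Hyp):=\inf_{h_m}\sup_{\Z_N}\E[\err(h_m,\Z_u)],
\]
where $h_m$ ranges over learners and $\Z_N$ over realizable populations. Taking
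the suprema over realizable distributions $P$ in TLSII defines
$\MII_{\epsilon,N,m}(\Hyp)$ and $\MII_{N,m}(\Hyp)$.

\subsection{Minimax lower bounds for TLSI}

\begin{theorem}\label{thm:hp-I}
Let $\Hyp$ shatter $d\ge2$ points, and let $1\le m\le u$.
\begin{enumerate}
\item If $0<\epsilon\le1/2$, then
$\MI_{\epsilon,N,m}(\Hyp)\ge\frac14(1-\epsilon)^m\ge\frac14e^{-2m\epsilon}$.
\item If $(d-1)/2\le m\le d/(24\epsilon)$, then
$\MI_{\epsilon,N,m}(\Hyp)\ge\frac17$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1, one expectation.}
Fix a learner, and integers $1\le k\le d-1$ and $1\le s\le u$ with $ks\le N$.
For $b\in\{0,1\}^k$, form a population from a \emph{block} of $s$ copies of
$(x_j,b_j)$ for each $j=1,\dots,k$, followed by $N-ks$ copies of $(x_0,0)$. It
is realizable because the points are shattered. Call block $j$ \emph{lost} if it
lies entirely in the test set and $h_m(x_j)\ne b_j$. If $W$ is the number of
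lost blocks, then $\err(h_m,\Z_u)\ge sW/u$.

The first item of block $j$ falls in the test set with probability $u/N$. Given
this, draw the $m$ training items one at a time from the other $N-1$ items. At
each draw at least $u$ items are available, and at most $s-1$ of them belong to
the block. So the whole block falls in the test set with probability at least
$\frac uN\bigl(1-\frac{s-1}{u}\bigr)^m$. For any such split, flipping $b_j$ does
not change what the learner sees. Hence, for every value of the learner's random
seed, the block is lost for exactly half of the strings $b$. Summing over $j$
and averaging over $b$, we find a string $b$ for which
\begin{equation}\label{eq:key}
\E[W]\;\ge\;\frac k2\cdot\frac uN\left(1-\frac{s-1}{u}\right)^m .
\end{equation}

\emph{Step 2, a single block gives Statement 1.}
Take $k=1$ and $s=\lceil\epsilon u\rceil$. Then $W\in\{0,1\}$, and the error is
at least $\epsilon$ when $W=1$. Since $u/N\ge1/2$ and $s-1<\epsilon u$,
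inequality~\eqref{eq:key} gives $\Prob\{W=1\}\ge\frac14(1-\epsilon)^m$. Finally,
$1-\epsilon\ge e^{-2\epsilon}$ on $[0,1/2]$.

\smallskip
\emph{Step 3, $d-1$ blocks give Statement 2.}
Take $k=d-1$ and $s=\lfloor N/(2m)\rfloor$. These values are allowed because
$k\le2m\le N\le2u$. From $N<2m(s+1)$ we get $u<m(2s+1)\le3ms$. Using this, and
applying $(1-x)^m\ge1-mx$ in \eqref{eq:key}, we obtain
\begin{equation}\label{eq:many}
\err(h_m,\Z_u)\ge\frac{W}{3m}
\qquad\text{and}\qquad
\E[W]\ge\frac k2\cdot\frac{N-ms}{N}\ge\frac k4 .
\end{equation}
As $W\le k$, we also have $\E[W]\le\frac k8+\frac{7k}8\Prob\{W>k/8\}$, so
$\Prob\{W>k/8\}\ge1/7$. On this event the integer $8W$ is at least $k+1=d$, and
the error is at least $d/(24m)\ge\epsilon$.
\end{proof}

The bound on the sample complexity follows, with no prior assumption relating
$m$ to $d$.

\begin{corollary}\label{cor:I}
Let $0<\epsilon\le1/12$ and $0<\delta<1/7$. If
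$\MI_{\epsilon,N,m}(\Hyp)\le\delta$, then
\[
m\ge\max\left\{\frac{d}{24\epsilon},\,
\frac1{2\epsilon}\log\frac1{4\delta}\right\}
\ge\frac{d}{48\epsilon}+\frac1{4\epsilon}\log\frac1{4\delta}.
\]
\end{corollary}

\begin{proof}
Statement 1 gives the second term of the maximum. Statement 2, applied to
$d':=\min\{d,2m+1\}$ of the shattered points, forces $m>d'/(24\epsilon)$. Then
$d'<2m$, so $d'=d$.
\end{proof}

The expected risk requires no further work.

\begin{theorem}\label{thm:exp-I}
Let $\Hyp$ shatter $d\ge2$ points. If $(d-1)/2\le m\le u$, then
$\MI_{N,m}(\Hyp)\ge\frac{d-1}{12m}$.
\end{theorem}

\begin{proof}
Combine the two inequalities in \eqref{eq:many}, whose derivation did not
involve $\epsilon$.
\end{proof}

\subsection{Minimax lower bounds for TLSII}

For iid data, blocks are replaced by points of small probability. The number of
test items at these points is binomial, and we need one elementary estimate for
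it. Otherwise the argument is the same, and Appendix~\ref{app:II} gives the
details for both theorems below.

\begin{theorem}\label{thm:hp-II}
Let $\Hyp$ shatter $d\ge2$ points, and let $1\le m\le u$.
\begin{enumerate}
\item If $(d-1)/2\le m\le(d-1)/(20\epsilon)$, then
$\MII_{\epsilon,N,m}(\Hyp)\ge\frac1{48}$.
\item If $0<\epsilon\le1/4$, then
$\MII_{\epsilon,N,m}(\Hyp)\ge\frac1{12}(1-2\epsilon)^m
\ge\frac1{12}e^{-4m\epsilon}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:II}
Let $0<\epsilon\le1/10$ and $0<\delta<1/48$. If
$\MII_{\epsilon,N,m}(\Hyp)\le\delta$, then
\[
m\ge\max\left\{\frac{d-1}{20\epsilon},\,
\frac1{4\epsilon}\log\frac1{12\delta}\right\}.
\]
\end{corollary}

\begin{proof}
Statement 2 gives the second term. With $d':=\min\{d,2m+1\}$, Statement 1 forces
$m>(d'-1)/(20\epsilon)$. Then $d'<2m+1$, so $d'=d$.
\end{proof}

\begin{theorem}\label{thm:exp-II}
Let $\Hyp$ shatter $d\ge2$ points, and let $m\ge d-1$. For every $u\ge1$,
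including $u<m$,
\[
\MII_{N,m}(\Hyp)\ge\frac{d-1}{2em}\left(1-\frac1m\right).
\]
\end{theorem}

\section{Consequences of main results}\label{sec:consequences}

\subsection{The original lower bounds follow at full strength}

In every row of Table~\ref{table:results}, the original hypotheses imply ours,
and our bound is at least the original one. In particular, the constant $1/4$,
previously stated for $d<7$, holds in every dimension.

Our proof also bypasses a numerical slip. In proving Statement 2 of their
Theorem~1, \citet[Appendix~B.1.5]{TL16} apply the Chebyshev--Cantelli inequality
with variance bound $(d-1)^2/4$ and deviation $(d-1)/24$. These values give the
lower bound $1/145$, where $3/10$ is printed. Theorem~\ref{thm:hp-I} shows that
their statement is nevertheless correct.

\subsection{The constant $1/4$ is optimal, and the test set must not be too
small}

Let $\Hyp$ consist of all four classifiers on $\X=\{x_0,x_1\}$. Take the learner
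that repeats the labels it has seen and tosses a fair coin at an unseen point.

Suppose first that $m=u\ge2$ in TLSI. If each point occurs $m$ times, one of
them is unseen with probability $2/\binom{2m}{m}\le1/3$. Otherwise the more
frequent point is always seen, and the other, if it occurs at all, is unseen
with probability at most $1/2$. Hence $\MI_{\epsilon,N,m}(\Hyp)\le1/4$ for all
$\epsilon>0$. For randomized learners, Statement 1 of Theorem~\ref{thm:hp-I} is
therefore sharp as $\epsilon\to0$.

Suppose next that $u=1$. The learner can err only if the test input occurs
exactly once among the $N$ inputs. By symmetry this has probability at most
$2/N$ in either setting. Taking $m$ large and $\epsilon=1/m^2$ shows that the
hypothesis $m\le u$ cannot simply be removed from Theorem~\ref{thm:hp-I} or
Theorem~\ref{thm:hp-II}.

\section{Conclusion}\label{sec:conclusion}

Both terms of the minimax lower bound for a finite population, and the bound on
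the expected risk, follow from the single inequality~\eqref{eq:key}. The
dependence between blocks plays no role, because the proof examines only one
block at a time. We have not tried to optimize the constants $1/24$ and $1/7$ in
Theorem~\ref{thm:hp-I}. What is the best trade-off between them, as a function
of $u/m$?

\begin{thebibliography}{9}

\bibitem[Blumer et~al.(1989)]{BEHW89}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Learnability and the Vapnik--Chervonenkis dimension.
\emph{Journal of the ACM}, 36(4):929--965, 1989.

\bibitem[Devroye et~al.(1996)]{DGL96}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi.
\emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem[Dughmi et~al.(2024)]{DKY24}
S.~Dughmi, Y.~H. Kalayci, and G.~York.
Is transductive learning equivalent to PAC learning?
arXiv:2405.05190, 2024.

\bibitem[Ehrenfeucht et~al.(1989)]{EHKV89}
A.~Ehrenfeucht, D.~Haussler, M.~Kearns, and L.~Valiant.
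A general lower bound on the number of examples needed for learning.
\emph{Information and Computation}, 82(3):247--261, 1989.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{SB14}
S.~Shalev-Shwartz and S.~Ben-David.
\emph{Understanding Machine Learning: From Theory to Algorithms}.
Cambridge University Press, 2014.

\bibitem[Tolstikhin and Lopez-Paz(2016)]{TL16}
I.~Tolstikhin and D.~Lopez-Paz.
Minimax lower bounds for realizable transductive classification.
arXiv:1602.03027, 2016.

\bibitem[Vapnik(1998)]{Vap98}
V.~N. Vapnik. \emph{Statistical Learning Theory}. Wiley, 1998.

\bibitem[Yang(2023)]{Y23}
Y.~Yang.
Improved generalization bounds for transductive learning by transductive local
complexity and its applications.
arXiv:2309.16858, revised version (first posted 2023).

\bibitem[Yang(2026)]{Y26}
Y.~Yang.
Even sharper bounds for transductive learning and its applications.
arXiv:2609.28459, 2026.

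\end{thebibliography}

\appendix

\section{Proofs of lower bounds for TLSII}\label{app:II}

Fix a learner, an integer $1\le k\le d-1$, and $0<p\le1/k$. Choose $b$ uniformly
from $\{0,1\}^k$. Then draw the data from the realizable distribution with mass
$p$ at each of $(x_1,b_1),\dots,(x_k,b_k)$ and the remaining mass at $(x_0,0)$.
Probabilities and expectations below include the choice of $b$, so each final
lower bound holds for at least one fixed $b$.

Let $R$ be the number of test items with input in $\{x_1,\dots,x_k\}$. It is
binomial with mean $\mu:=ukp$. Let $V$ count those of the $R$ items whose input
is absent from the training set and misclassified. Then $0\le V\le R$ and
$\err(h_m,\Z_u)\ge V/u$.

Given $\X_u$, each $x_j$ with $1\le j\le k$ is absent from the training set with
probability $(1-p)^m$. When it is absent, flipping $b_j$ does not change what
the learner sees, so it is misclassified with conditional probability $1/2$.
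Summing over the $R$ items gives the counterpart of \eqref{eq:key}:
\begin{equation}\label{eq:key-II}
\E[V\mid\X_u]=\tfrac12(1-p)^mR.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:exp-II}}

Take $k=d-1$ and $p=1/m$, as in \citet[Theorem~14.1]{DGL96} and \citet{TL16}.
By \eqref{eq:key-II},
\[
\E[\err(h_m,\Z_u)]\ge\frac{d-1}{2m}\left(1-\frac1m\right)^m
\ge\frac{d-1}{2em}\left(1-\frac1m\right).
\]
The last step is trivial for $m=1$, and uses $(1-1/m)^{m-1}\ge1/e$ for $m\ge2$.
\qed

\subsection{Proof of Theorem~\ref{thm:hp-II}}

Both choices below have $p\ge1/(2m)$, and hence $\mu\ge1/2$. By
Lemma~\ref{lem:binomial}, the event $G:=\{R\ge\mu/2\}$, which is determined by
$\X_u$, has probability at least $1/3$. We also use $(1-\frac1{2m})^m\ge\frac12$.

\emph{Statement 1.}
Take $k=d-1$ and $p=1/(2m)\le1/k$. By \eqref{eq:key-II} and $V\le R$,
\[
\frac R4\le\E[V\mid\X_u]\le\frac R5+\frac{4R}5\,\Prob\{V>R/5\mid\X_u\}.
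\]
On $G$ we have $R>0$, so the conditional probability is at least $1/16$. Thus,
with probability at least $1/48$, the error is at least
$\mu/(10u)=(d-1)/(20m)\ge\epsilon$.

\emph{Statement 2.}
Take $k=1$ and $p=\max\{2\epsilon,1/(2m)\}$. Now $V\in\{0,R\}$, so on $G$
identity~\eqref{eq:key-II} gives
\[
\Prob\{V=R\mid\X_u\}=\tfrac12(1-p)^m\ge\tfrac14(1-2\epsilon)^m .
\]
When $G$ holds and $V=R$, the error is at least $p/2\ge\epsilon$. This happens
with probability at least
$\frac1{12}(1-2\epsilon)^m\ge\frac1{12}e^{-4m\epsilon}$. \qed

\section{Auxiliary result}

The following lemma is used only for Theorem~\ref{thm:hp-II}.

\begin{lemma}\label{lem:binomial}
A binomial random variable $R$ with mean $\mu\ge1/2$ satisfies
$\Prob\{R\ge\mu/2\}\ge1/3$.
\end{lemma}

\begin{proof}
If $\mu\le2$, the probability equals
$\Prob\{R\ge1\}\ge1-e^{-\mu}\ge1-e^{-1/2}>1/3$. If $\mu>2$, we use the
Chebyshev--Cantelli inequality \citep[Theorem~A.17]{DGL96}: for $t>0$,
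\[
\Prob\{R\le\mu-t\}\le\frac{\mathrm{Var}[R]}{\mathrm{Var}[R]+t^2}.
\]
With $\mathrm{Var}[R]\le\mu$ and $t=\mu/2$, the right side is at most
$4/(4+\mu)<2/3$.
\end{proof}

\end{document}
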